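# On the Limits of Testing Independence at a Covariate Value over Classes of Bounded $r$-Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive random variable and an event are observed on a regular fixed design. Their conditional subdistribution functions are continuous in time and lie in a Hölder ball of known order $s>1$ in the covariate. We find the exact order of the smallest dependence that can be detected at a given interior covariate value, when dependence is measured over functions of bounded $r$-variation. For $s=2$ this order is $\max\{n^{-2/5},n^{-26/(33r)}\}$. Thus the rate $n^{-2/5}$ is attainable if and only if $r\le 65/33$, although the indexing classes are Donsker for all $r<2$. An application to the conditional Koziol–Green model is given.

**Keywords:** empirical processes of independence, minimax testing, bounded $r$-variation, random censoring.

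## 1. Introduction and preliminaries

Abdushukurov and Abdikalikov [1] carried the empirical process of independence of [2] over to fixed design regression. They index the kernel-weighted process by a class $\mathcal F$ with finite bracketing entropy integral, state a Gaussian limit, and derive a test of the conditional Koziol–Green model [3]. They close by suggesting that classes richer than the indicators of half-lines give more flexible tests. Here we determine how rich the class may be before every test loses the usual rate.

Let $(Z_i,\delta_i)\in(0,\infty)\times\{0,1\}$, $i=1,\dots,n$, be independent, with laws $P_{x_i}$ from a family $P=(P_u)_{0\le u\le1}$. We call $Z_i$ the time and $\delta_i$ the label. Put
$$Q_{mu}(B)=P_u(B\times\{m\}),\qquad Q_u=Q_{0u}+Q_{1u},\qquad G_{mu}(t)=Q_{mu}((0,t]),$$
$$p_u=G_{1u}(\infty),\qquad \Lambda_u=Q_{1u}-p_uQ_u .$$
For a fixed $x\in(0,1)$, the hypothesis of independence is $\mathcal H:\Lambda_x=0$.

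For $1\le r<\infty$ let $\mathcal F_r$ consist of the functions $f$ such that
$$|f|\le1,\qquad \sum_j|f(t_j)-f(t_{j-1})|^r\le1\quad\text{for all } t_0<t_1<\dots$$
For a signed measure $\sigma$ write $\sigma f=\int f\,d\sigma$ and $\|\sigma\|_r=\sup_{f\in\mathcal F_r}|\sigma f|$. The classes increase with $r$, and $\|\cdot\|_1$ is equivalent to the Kolmogorov norm. Every $f\in\mathcal F_r$ has a limit at infinity, so we work on $\mathfrak X=(0,\infty]$.

For $r<2$ the class $\mathcal F_r$ is uniformly Donsker [4], and it satisfies the entropy condition of [1] for every law. Indeed, each $f\in\mathcal F_r$ is a $1/r$-Hölder function of a monotone function with values in $[0,1]$. An $\varepsilon$-net for the former and $\varepsilon^r$-brackets for the latter [5, Theorems 2.7.1 and 2.7.5] give bracketing entropy $O(\varepsilon^{-r})$.

Suppose that the design is regular and that $G_{mu}(t)$ is continuous in $t$ and lies in a Hölder ball of order $s>1$ in $u$. We prove that the minimax separation rate for testing $\mathcal H$ in the norm $\|\cdot\|_r$ is
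$$\rho_n(r)=\max\{n^{-\alpha},n^{-\kappa/r}\},\qquad \alpha=\frac{s}{2s+1},\qquad \kappa=\frac{s(5s+3)}{(s+1)(4s+3)} .\tag{1}$$
There are no logarithmic factors, and one rank test attains (1) for all $r$. For the smoothness $s=2$ used in [1], we obtain the following picture. Each property is understood uniformly over the model.

| Property in the norm $\Vert\cdot\Vert_r$ | Range |
|---|---|
| The process of [1] with bandwidth $h\asymp n^{-1/5}$ is bounded in probability | only if $r=1$ |
| Some estimator of $\Lambda_x$ has risk $O(n^{-2/5})$ | only if $r\le5/3$ |
| Some test of $\mathcal H$ has separation rate $n^{-2/5}$ | if and only if $r\le65/33$ |

The closest earlier result is due to Diakonikolas, Kane and Nikishkin [6]. Without covariates, they showed that order $k^{4/5}$ observations are necessary and sufficient to detect a fixed difference between two laws on a union of $k$ intervals. From [6, 7] we borrow a pattern of labels that two observations cannot reveal, the random rescaling that conceals it, and the use of heavy components as noise. Cutting the axis at auxiliary observations goes back to [6, 8], and the gain from a larger auxiliary sample to [8, 9].

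Minimax rates for global tests of conditional independence were obtained under total variation smoothness in [10] and, up to logarithms, under Wasserstein smoothness in [11]. The latter paper uses multiresolution $U$-statistics. Pointwise tests for a binary regression function are treated in [12], and multiscale estimation of conditional laws in [13].

The new feature of our problem is that an interval of probability $w$ keeps its meaning only over a covariate window of width $w^{1/s}$. Different time scales therefore have different sample sizes, and $\kappa$ arises from the interaction of two of them. The smoothness condition also limits the total mass of the heavy components in every part of the time axis, so the lower bound needs a different masking argument.

## 2. Asymptotic results

Fix $s>1$ and $L>0$, and let $\ell=\lceil s\rceil-1$. Denote by $\Sigma(s,L)$ the set of functions $g$ on $[0,1]$ with $|g^{(j)}|\le L$ for $1\le j\le\ell$ and $|g^{(\ell)}(u)-g^{(\ell)}(u')|\le L|u-u'|^{s-\ell}$. We use two conditions.

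**(C1)** $0=x_0<x_1<\dots<x_n\le1$, $x_n\to1$, and $1/(2n)\le x_i-x_{i-1}\le2/n$ for large $n$.

**(C2)** For $m=0,1$, the function $G_{mu}(t)$ is continuous in $t$, and $u\mapsto G_{mu}(t)$ belongs to $\Sigma(s,L)$ for every $t\in\mathfrak X$.

Condition (C1) follows from the design condition of [1] and is assumed throughout. Let $\mathcal P$ be the set of families satisfying (C2). Let $\mathcal P^*\subset\mathcal P$ consist of the families for which:

- $p_u\equiv1/2$;
- $G_{mu}(t)$ is infinitely differentiable in $(u,t)$;
- $Q_{0u}$ and $Q_{1u}$ have unbounded support and coincide beyond some point.

These families satisfy the differentiability conditions of [1]. As in [1], no uniform bound is placed on derivatives in $t$.

Constants $c,C>0$ depend only on $s,L,x$ unless indicated otherwise, and $n$ is always sufficiently large. With $\beta=s/(s+1)$, direct calculation gives
$$4\kappa+\frac{3\kappa}s=2\beta+3,\qquad \beta<\kappa<\alpha+\beta,\qquad 0<1-\frac\kappa s<\beta,\qquad \frac{12}7<\frac\kappa\alpha<\frac52 .\tag{2}$$

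We begin with the lower bound. Let $Y$ have a $C^\infty$ density that gives mass $1/4$ to each quarter of $[0,1]$ and vanishes near the endpoints of the quarters. Put $D=[1/4,3/4]$. For an increasing affine map $\psi$, let $\Pi^1_\psi$ be the law of $(\psi(Y),1_D(Y))$. Let $\Pi^0_\psi$ be the law of $\psi(Y)$ together with an independent fair label. Both laws have fair labels, and $\Pi^1_\psi\le2\Pi^0_\psi$.

The first lemma is a smooth version of a device from [6, 7].

**Lemma 2.1.** *For every $\tau>0$ there is a random increasing affine map $\psi:[0,1]\to[0,1]$ such that, for $j=1,2$, the mixtures $\mathbb E(\Pi^0_\psi)^{\otimes j}$ and $\mathbb E(\Pi^1_\psi)^{\otimes j}$ are within total variation distance $\tau$.*

*Proof.* It suffices to treat $j=2$. Let $Y_1<Y_2$ be two independent copies of $Y$ arranged in order. The pair $(1_D(Y_1),1_D(Y_2))$ takes each of its four values with probability $1/4$.

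Take independent $\xi,\zeta$, uniform on $[0,Te^T]$ and $[0,T]$ respectively, and put
$$\psi(y)=\frac{\xi+e^\zeta y}{(T+1)e^T}.$$
For fixed $y_1<y_2$, the pair $(\psi(y_1),\psi(y_2))$ is a fixed function of $(\xi+e^\zeta y_1,\ \zeta+\log(y_2-y_1))$. The law of the latter pair is within $(1+|\log(y_2-y_1)|)/T$ of the law of $(\xi,\zeta)$.

Since $\mathbb E|\log(Y_2-Y_1)|<\infty$, the ordered sample under either mixture is within $C/T$ of one and the same law: the times $(\psi(0),\psi(1))$ with independent fair labels. A random permutation restores the unordered sample. It remains to take $T$ large. $\square$

Fix an even $C^\infty$ function $\phi\ge0$ supported in $[-1,1]$, strictly decreasing on $[0,1]$, with $\phi(0)=1$. Write $\phi_h(u)=\phi((u-x)/h)$. Choose $\theta=\theta(s,L)\in(0,1/5]$ so small that
$$b_0+b_1\phi_h+b_2\phi_H\in\Sigma(s,L)\quad\text{whenever } h,H\le1,\ |b_1|\le\theta h^s,\ |b_2|\le\theta H^s.\tag{3}$$

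**Lemma 2.2 (Indistinguishable mixtures).** *For every fixed $A\ge1$ there are an integer $k\le4An^\kappa$ and two priors on $\mathcal P^*$ with the following properties.*

*(a) Under the first prior, $\Lambda_u=0$ for all $u$.*

*(b) Under the second, there is a union $E$ of $k$ intervals such that $\Lambda_x\ge0$ on $E$, $\Lambda_x\le0$ off $E$, and $\Lambda_x(E)\ge\theta/8$.*

*(c) The two mixture laws of the sample are within total variation distance $CA^{-2}+o(1)$.*

*Proof. Step 1: construction.* Put
$$M=\lceil n^\beta\rceil,\quad K=\lceil An^{\kappa-\beta}\rceil,\quad k=MK,\quad d=\lfloor\log_2K\rfloor,\quad h=k^{-1/s},\quad H=M^{-1/s}.$$
Place $M$ consecutive blocks on the time axis. A block consists of $K$ pairs of adjacent unit intervals, followed by one more unit interval. Call the first member of the $b$-th pair *cell $b$*.

Let $\pi_b$ be a fixed law on the second member of that pair, and $\pi_0$ a fixed law on the last interval of the block. Let $\pi_\infty$ have unbounded support to the right of all blocks. All these laws have smooth densities and independent fair labels.

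In each block take independent copies $\psi_1,\dots,\psi_K,\psi_1',\dots,\psi_d'$ of the map of Lemma 2.1 with $\tau=1/(nk)$. Translate $\psi_b$ into cell $b$, and translate each $\psi'_a$ into an independently and uniformly chosen cell of the block. Different blocks are independent. For $v=0,1$, the block carries the measure
$$\frac1k\sum_{b=1}^K\big\{\phi_h(u)\Pi^v_{\psi_b}+(1-\phi_h(u))\pi_b\big\}+\frac1M\sum_{a=1}^d2^{-a}\big\{\phi_H(u)\Pi^0_{\psi'_a}+(1-\phi_H(u))\pi_0\big\}.\tag{4}$$
Let $\nu_u^v$ be the sum of (4) over the blocks. Its mass is the constant $\bar\nu=2-2^{-d}$. Prior number $v$ is the law of the family
$$P_u=\theta'\nu^v_u+e^{-\theta\bar\nu}\pi_\infty,\qquad \theta'=\frac{1-e^{-\theta\bar\nu}}{\bar\nu}\in[\theta/2,\theta].\tag{5}$$

The measure $\Pi^v_{\psi_b}-\pi_b$ lives on one pair and has total mass zero for each label. Likewise $\Pi^0_{\psi_a'}-\pi_0$ lives on one block and has total mass zero for each label. Hence, for fixed $t$, at most one pair contributes to the coefficient of $\phi_h(u)$ in $G_{mu}(t)$, and at most one block contributes to that of $\phi_H(u)$. These coefficients are bounded by $\theta/k=\theta h^s$ and $\theta/M=\theta H^s$. By (3), the family belongs to $\mathcal P^*$.

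Property (a) is immediate. Property (b) holds with $E$ the union of all $\psi_b(D)$, since $\Lambda_x=(Q_{1x}-Q_{0x})/2$ and $\Lambda_x(E)=\theta'/4$.

*Step 2: passage to clusters.* Suppose that at each $x_i$ we observe an independent Poisson process with intensity $\theta\nu^v_{x_i}$. Select one of its points uniformly, or draw from $\pi_\infty$ if it has none. The result has exactly the law (5). So it suffices to prove (c) for the Poisson observations.

The points generated by $\pi_0,\dots,\pi_K$ are independent of the others and have the same law under both priors. We discard them. In one block there remain *light clusters* $\mathcal L_1,\dots,\mathcal L_K$, generated by the terms $\Pi^v_{\psi_b}$, and *heavy clusters* $\mathcal C_1,\dots,\mathcal C_d$, generated by the terms $\Pi^0_{\psi_a'}$. Each point of a cluster records its design index, time and label.

Under either prior all clusters are independent, and only their union is observed. Denote the law of $\mathcal L_b$ by $\mathsf A^v_b$ and that of $\mathcal C_a$ by $\mathsf B_a$. Their sizes are Poisson with means $\lambda$ and $2^{-a}\lambda'$, where by (C1)
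$$\lambda=\frac\theta k\sum_i\phi_h(x_i)\le\frac{nh}k,\qquad K\lambda\le\lambda'=\frac\theta M\sum_i\phi_H(x_i)\le\frac{nH}M\le1.\tag{6}$$

Given the size of a light cluster, its design indices are independent of its times and labels, and their law does not depend on $v$. By Lemma 2.1 we may therefore replace $\mathsf A_b^1$ by $\mathsf A^0_b$ on clusters of size at most two. Over all blocks this costs at most $k\tau=1/n$ in total variation. We make this replacement, and call a cluster *large* if it has at least three points.

*Step 3: heavy clusters can imitate large light ones.* With probability $1/K$ the map $\psi'_a$ is placed in cell $b$, and it then has the law of $\psi_b$. We have $\phi_h\le\phi_H$ and $\Pi^v_\psi\le2\Pi^0_\psi$. So, for a common value of the two maps, the light intensity is at most $2^{a+1}/K$ times the heavy one. The heavy intensity has total mass at most one. The formula for the law of a Poisson process now gives
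$$\mathsf A^v_b\le3K(2^{a+1}/K)^j\,\mathsf B_a\quad\text{on clusters of size } j\ge3 .$$
Let $g^v_{ab}$ be the density, with respect to $\mathsf B_a$, of the restriction of $\mathsf A^v_b$ to large clusters. It vanishes unless the cluster lies in cell $b$. Since $2^{a+1}\lambda/K\le2$,
$$\int(g^v_{ab})^2d\mathsf B_a=\int g^v_{ab}\,d\mathsf A^v_b\le3K\sum_{j\ge3}\frac{(2^{a+1}\lambda/K)^j}{j!}\le\frac{C8^a\lambda^3}{K^2}.\tag{7}$$

*Step 4: exchange.* Divide the lists $(\mathcal L_1,\dots,\mathcal L_K,\mathcal C_1,\dots,\mathcal C_d)$ into three sets.

- $\Omega_0$: no light cluster is large.
- $\Omega_1$: exactly one light cluster is large, and some heavy cluster is empty.
- $\Omega_2$: all other lists.

The restriction $\mathsf S$ of the law of the list to $\Omega_0$ does not depend on $v$. By (6), $\mathbb P(\mathcal C_a\ne\varnothing)\le2^{-a}$ and
$$\mathbb P(\Omega_2)\le(K\lambda^3)^2+2^{-d(d+1)/2}\le\lambda^3/K+2^{-d(d+1)/2}.\tag{8}$$

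On $\Omega_1$, exchange the large light cluster with the first empty heavy cluster. Leave all other lists unchanged. This map sends $\Omega_1$ into $\Omega_0$ and preserves the observed union, so it suffices to compare the laws of the modified lists. These laws are
$$\Big(1+\sum_{a=1}^d\Phi^v_a\Big)\mathsf S+\mathsf R^v,$$
where $\mathsf R^v$ has mass $\mathbb P(\Omega_2)$ and
$$\Phi_a^v=e^{\lambda-2^{-a}\lambda'}\,1\{\mathcal C_1,\dots,\mathcal C_{a-1}\ne\varnothing\}\sum_{b=1}^K1\{\mathcal L_b=\varnothing\}\,g^v_{ab}(\mathcal C_a).$$
The exponential factor is the ratio $\mathsf B_a(\{\varnothing\})/\mathsf A_b^v(\{\varnothing\})$.

The summands in $b$ have disjoint supports. Independence and (7) give
$$\int(\Phi^v_a)^2d\mathsf S\le C\,2^{-a(a-1)/2}\,8^a\,\lambda^3/K .$$
By Minkowski's inequality, $\int(\sum_a\Phi^v_a)^2d\mathsf S\le C\lambda^3/K$.

The squared Hellinger distance $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ is subadditive under sums of measures. Hence for one block it is at most $C\lambda^3/K+2\mathbb P(\Omega_2)$. It is also subadditive over independent blocks. By (8), for the whole experiment it is at most
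$$CM\lambda^3/K+2M\,2^{-d(d+1)/2}.$$
The second term tends to zero because $d\ge c\log n$. By (6) and (2),
$$M\lambda^3/K\le M^2n^3k^{-4-3/s}\le4A^{-4}.$$
Total variation distance is at most Hellinger distance, which proves (c). $\square$

**Theorem 2.1.** *Let (C1) hold, $s>1$ and $\varepsilon\in(0,1)$. There is $c_\varepsilon>0$ such that the following holds for all large $n$, all $r\ge1$ and every test $\varphi$. There are $P,P'\in\mathcal P^*$ with $\Lambda_u=0$ for all $u$ under $P$, with $\|\Lambda_x\|_r\ge c_\varepsilon\rho_n(r)$ under $P'$, and with*
$$\mathbb E_P\varphi+\mathbb E_{P'}(1-\varphi)\ge1-\varepsilon .$$

*Proof.* Choose $A$ so that the distance in Lemma 2.2(c) is eventually below $\varepsilon$. Since $(2k)^{-1/r}1_E\in\mathcal F_r$, the second prior satisfies $\|\Lambda_x\|_r\ge\theta n^{-\kappa/r}/(64A)$. Averaging the errors over the two priors proves the assertion with $n^{-\kappa/r}$ in place of $\rho_n(r)$.

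For the other term we use a simpler family. Let $\Pi^v_b$ correspond to the map $y\mapsto y+b$, and let $\pi_\infty$ live beyond $M+1$. For $h\le1$, $0<a\le\theta\min(1,Mh^s)$ and $z\in\{0,1\}^M$, put
$$P^z_u=\frac12\pi_\infty+\frac1{2M}\sum_{b=1}^M\big\{\Pi^0_b+az_b\phi_h(u)(\Pi^1_b-\Pi^0_b)\big\}.\tag{9}$$
By (3), $P^z\in\mathcal P^*$. Also $\Lambda^z_x(b+D)=az_b/(8M)$.

Changing one coordinate of $z$ changes the density by a factor $1+O(a)$ on a set of probability $1/(2M)$, and only when $|u-x|\le h$. So for $nh\ge1$ the Kullback–Leibler divergence between the two sample laws is at most $Cnha^2/M$.

Take $M=1$, $h=n^{-1/(2s+1)}$ and $a=c\varepsilon n^{-\alpha}$ with $c$ small. Pinsker's inequality proves the assertion with $n^{-\alpha}$ in place of $\rho_n(r)$. $\square$

**Remark 2.1.** In (9) take $M=\lceil n^\beta\rceil$, $h=M^{-1/s}$ and $a$ a small constant. If $z,z'$ differ in $j$ places, at least $j/2$ of the differences have the same sign. The union of the corresponding intervals $b+D$ shows that $\|\Lambda_x^z-\Lambda_x^{z'}\|_r\ge cM^{-1/r}j/M$. Assouad's lemma [14, Theorem 2.12] yields
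$$\sup_{P\in\mathcal P^*}\mathbb E_P\|\hat\Lambda-\Lambda_x\|_r\ge cn^{-\beta/r}$$
for every estimator $\hat\Lambda$. For $s=2$ this excludes the rate $n^{-2/5}$ when $r>5/3$.

**Remark 2.2.** Let $s=2$. Let $\Lambda_{xh}$ be the Gasser–Müller estimator of [1], with a compactly supported Lipschitz density $\mathsf k$ as kernel, $h\to0$ and $nh\to\infty$. In (9) take $M=\lceil h^{-2}\rceil$, $a=\theta$ and $z_b\equiv1$, and replace $\phi_h$ by $1-\phi_h$. Then $\Lambda_x=0$, while by Chebyshev's inequality
$$\Lambda_{xh}\Big(\bigcup_b(b+D)\Big)\to\frac\theta8\int\mathsf k\,(1-\phi)>0\quad\text{in probability}.$$
Hence $\|\Lambda_{xh}-\Lambda_x\|_r$ is at least of order $h^{2/r}$. The process $\sqrt{nh}(\Lambda_{xh}-\Lambda_x)$ can therefore be bounded in probability in $l^\infty(\mathcal F_r)$, uniformly over $\mathcal P$, only if $nh^{1+4/r}=O(1)$. For $h\asymp n^{-1/5}$ this forces $r=1$.

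We now show that Theorem 2.1 is sharp. A partition $\mathcal I$ will mean a finite partition of $\mathfrak X$ into cells $(t',t'']$. For $t\in(t',t'']$ put $I_t=(t',t]$ and $f_{\mathcal I}(t)=f(t'')$. If $f\in\mathcal F_r$, then $f_{\mathcal I}\in\mathcal F_r$. Part (a) of the next lemma is an elementary inequality of Young's type [15].

**Lemma 2.3.** *Let $\sigma$ be a finite signed measure on $\mathfrak X$, and let $a,b>0$.*

*(a) If $|\sigma|(\mathfrak X)\le a$ and $\sup_t|\sigma((0,t])|\le b$, then $\|\sigma\|_r\le3a^{1-1/r}b^{1/r}$.*

*(b) Suppose that $|\sigma|\le a\mu$ for a probability measure $\mu$ without atoms, and that $\int\sigma(I_t)^2d\mu(t)\le b^2$. Then for $r\ge12/7$ and $f\in\mathcal F_r$,*
$$|\sigma(f-f_{\mathcal I})|\le Ca^{1-1/r}b^{1/r}.$$

*Proof.* (a) We may assume $b\le a$. By uniform approximation we may also assume that $f\in\mathcal F_r$ is a step function. Put $\epsilon=(b/a)^{1/r}$. Read the steps from left to right, and start a new run whenever the value differs by more than $\epsilon$ from the first value of the current run. Let $g$ equal that first value on each run.

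Then $|f-g|\le\epsilon$. The jumps of $g$ exceed $\epsilon$ in size, and the sum of their $r$-th powers is at most one. So their sizes sum to at most $\epsilon^{1-r}$. Summation by parts gives $|\sigma f|\le a\epsilon+b(1+\epsilon^{1-r})\le3a\epsilon$.

(b) Obtain $\tilde\sigma$ from $\sigma$ by adding an atom of mass $-\sigma(I)$ at the right endpoint of each cell $I$. Then $\sigma(f-f_{\mathcal I})=\tilde\sigma f$. The distribution function $\gamma$ of $\tilde\sigma$ equals $\sigma(I_t)$ inside the cells and vanishes at their endpoints.

Let $\chi_j$ be truncation to $[-2^jb,2^jb]$ for $j\ge0$, and let $\chi_{-1}=0$. Then $\gamma$ is the finite sum of the functions $\gamma_j=(\chi_j-\chi_{j-1})\circ\gamma$, and $|\gamma_j|\le2^jb$.

In each cell $\gamma_j$ starts from zero and is continuous until its final jump back to zero. That jump is no larger than the variation inside the cell. The map $\chi_j-\chi_{j-1}$ is 1-Lipschitz, and for $j\ge1$ it vanishes on $[-2^{j-1}b,2^{j-1}b]$. Thus for $j\ge1$ the total variation of $\gamma_j$ is at most
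$$2a\,\mu\{|\gamma|>2^{j-1}b\}\le8a4^{-j}.$$
The last bound also holds for $j=0$. Part (a) gives
$$|\tilde\sigma f|\le24a^{1-1/r}b^{1/r}\sum_{j\ge0}2^{j(3/r-2)},$$
and $3/r-2\le-1/4$. $\square$

Split the sample into five independent groups $v=0,\dots,4$ according to the residue of $i$ modulo 5. Put $a_0=(1-x)/2$. For a set $B$ of indices write $\bar Q_B=|B|^{-1}\sum_{i\in B}Q_{x_i}$.

**Lemma 2.4 (Weights).** *There is $c_0\in(0,1)$ with the following property. Let $h\le a_0$, and let $N$ be an integer with $1\le N\le c_0nh$. Then group $v$ contains a set $B=B_v(h,N)$ of $(\ell+1)N$ indices with $x_i\in[x,x+h]$. For each $u\in[x,x+h]$ there are weights $\omega_i(u)$, $i\in B$, determined by the design, such that*
$$|\omega_i(u)|\le\frac CN,\qquad\Big|\sum_{i\in B}\omega_i(u)g(x_i)-g(u)\Big|\le Ch^s\quad\text{for all } g\in\Sigma(s,L).$$
*In particular, under (C2), $Q_u(I)\le C(\bar Q_B(I)+h^s)$ for every interval $I$.*

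*Proof.* Divide $[x,x+h]$ into $2\ell+1$ equal parts. For small $c_0$, each contains at least $N$ design points of the group. Choose $N$ points from each odd-numbered part, and arrange them into $N$ tuples with one point from each such part. The Lagrange weights of each tuple are bounded and reproduce polynomials of degree $\ell$. Average these weights over the tuples and apply Taylor's formula. $\square$

Let $J$ be the largest integer with $2^J\le(c_0a_0n)^\beta$, and put $H_j=a_02^{-j/s}$. Then $2^j\le c_0nH_j$ for $j\le J$. Let $\mathcal I_0=\{\mathfrak X\}$. For $1\le j\le J$, obtain $\mathcal I_j$ from $\mathcal I_{j-1}$ by cutting at the points $Z_i$, $i\in B_0(H_j,2^j)$. Thus $|\mathcal I_j|\le(\ell+1)2^{j+1}$. Write
$$q_j(I)=\sup_{x\le u\le x+H_j}Q_u(I).$$

**Lemma 2.5 (Cell probabilities).** *Under (C2), for $0\le j\le J$ and $b=2,\dots,5$,*
$$\mathbb E\sum_{I\in\mathcal I_j}q_j(I)^b\le C2^{-j(b-1)}.$$

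*Proof.* The case $j=0$ is trivial. Let $j\ge1$ and $B=B_0(H_j,2^j)$. The expectation of $\sum_I\bar Q_B(I)^b$ is the probability that $b$ new independent points with law $\bar Q_B$ fall into one cell.

The $\bar Q_B$-mass $y$ of the interval spanned by these points has density at most $b(b-1)y^{b-2}$. The probability that this interval contains no $Z_i$, $i\in B$, is at most $e^{-|B|y}$. So the expectation is at most $b!\,|B|^{1-b}$. Now use Lemma 2.4 and $|\mathcal I_j|H_j^{sb}\le C2^{-j(b-1)}$. $\square$

We insert intermediate partitions so that each step cuts a cell at most once. Put $\mathcal I_{j,0}=\mathcal I_{j-1}$. Obtain $\mathcal I_{j,l}$ by cutting each cell of $\mathcal I_{j,l-1}$ at a median of the cut points of $\mathcal I_j$ in its interior, if there are any. Then $\mathcal I_{j,l}=\mathcal I_j$ for $l=j+\ell+1$. Below, $1\le j\le J$ and $1\le l\le j+\ell+1$ in all sums.

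Define bandwidths and error levels, for $0\le j\le J$, by
$$h_j=a_0\big(n2^{3j/2}\big)^{-1/(2s+1)},\qquad\eta_j=n^{-\alpha}2^{-(3\alpha-1)j/2},\qquad h_*=a_0n^{-\kappa/s},\qquad\eta_*=n^{-\kappa}.$$
We have $h_j\le H_j$ and $h_*\le H_J$. Both $\min_jnh_j$ and $N_*=nh_*$ tend to infinity. Using (2) and $2^J\asymp n^\beta$, we get
$$2^jh_j^{2s}\asymp\frac{2^{-j/2}}{nh_j}\asymp\eta_j^2,\qquad h_*^{2s}\asymp\frac{2^{-J}}{N_*^{3/2}}\asymp\eta_*^2,\qquad N_*\le C2^J.\tag{10}$$

Write $B_v(h)=B_v(h,\lfloor c_0nh\rfloor)$, and let $\omega_i=\omega_i(x)$ be the weights of the set in question. Let $\hat p$ be $\sum_{i\in B_1(h_0)}\omega_i\delta_i$ truncated to $[0,1]$. By Lemma 2.4,
$$\mathbb E(\hat p-p_x)^2\le Cn^{-2\alpha}.\tag{11}$$
Put $\Gamma=Q_{1x}-\hat pQ_x$, so that $|\Gamma|\le Q_x$. Groups 2 and 3 give two estimators of $\Gamma$:
$$\hat\Gamma_{v,h}(I)=\sum_{i\in B_v(h)}\omega_i(\delta_i-\hat p)1\{Z_i\in I\},\qquad v=2,3.$$
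Let $\hat\mu$ be the empirical measure of the $Z_i$, $i\in B_4(h_*)$, and let $\mu=\bar Q_{B_4(h_*)}$. With $I_t$ taken from the partition $\mathcal I_J$, define
$$U_{jl}=\sum_{I\in\mathcal I_{j,l}}\hat\Gamma_{2,h_j}(I)\hat\Gamma_{3,h_j}(I),\qquad U_*=\int\hat\Gamma_{2,h_*}(I_t)\hat\Gamma_{3,h_*}(I_t)\,d\hat\mu(t).$$
Let $V_{jl}$ and $V_*$ be the same expressions with both estimators replaced by $\Gamma$. The test statistic is
$$W_n=\frac{|U_*|}{\eta_*^2}+\sum_{j,l}\frac{|U_{jl}|}{j^3\eta_j^2}.\tag{12}$$
It uses the times only through their ranks, and it does not depend on $r$.

**Lemma 2.6.** *Under (C2) there are random variables $R_{jl},R_*\ge0$ with $\mathbb ER_{jl}\le C\eta_j^2$ and $\mathbb ER_*\le C\eta_*^2$ such that*
$$|U_{jl}-V_{jl}|\le V_{jl}/2+R_{jl},\qquad|U_*-V_*|\le V_*/2+R_* .$$

*Proof.* Condition on groups 0, 1 and 4. Each statistic is an inner product in a finite-dimensional space $L^2(\nu)$. For $U_{jl}$, the measure $\nu$ counts the right endpoints of the cells of $\mathcal I_{j,l}$. For $U_*$, we have $\nu=\hat\mu$. For the relevant partition and bandwidth $h$, write
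$$\hat\Gamma_{v,h}(I_t)=\gamma(t)+b_v(t)+\xi_v(t),\qquad\gamma(t)=\Gamma(I_t),$$
where $\xi_2,\xi_3$ are independent and centred. By Lemma 2.4, $|b_v|\le Ch^s$.

Let $w=\gamma/\|\gamma\|$, with $w=0$ if $\gamma=0$. Expanding the inner product gives $|U-V|\le V/2+R$, where
$$R=\tfrac12\langle w,b_2+b_3+\xi_2+\xi_3\rangle^2+|\langle b_2+\xi_2,b_3+\xi_3\rangle|.$$

Let $S_v$ be the covariance operator of $\xi_v$. Bounding variances by second moments shows that $S_v$ is dominated, as a quadratic form, by the operator with kernel $\sum_i\omega_i^2Q_{x_i}(I_t\cap I_{t'})$. This kernel vanishes unless $t$ and $t'$ lie in one cell. Hence the Hilbert–Schmidt norm of $S_v$ is at most $C\tau$, where
$$\tau^2=(nh)^{-2}\sum_I\nu(I)^2\sup_{x\le u\le x+h}Q_u(I)^2 .$$
Conditionally, therefore, $\mathbb E\langle g,\xi_v\rangle^2\le C\tau\|g\|^2$ for fixed $g$, and $\mathbb E\langle\xi_2,\xi_3\rangle^2=\operatorname{tr}S_2S_3\le C\tau^2$. So the conditional mean of $R$ is at most $C(h^{2s}\nu(\mathfrak X)+\tau)$.

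For $U_{jl}$ we have $\nu(I)=1$ and $\nu(\mathfrak X)\le C2^j$. By Lemma 2.4, $q_{j-1}(I)\le C(\bar Q_B(I)+2^{-j})$ for all intervals $I$ when $j\ge2$, with $B=B_0(H_{j-1},2^{j-1})$. Refining $\mathcal I_{j-1}$ can only decrease $\sum_I\bar Q_B(I)^2$. Lemma 2.5 thus gives $\mathbb E\tau^2\le C(nh_j)^{-2}2^{-j}$. For $j=1$ this bound is trivial.

For $U_*$, given group 0, the mean of $\hat\mu(I)^2$ is at most $q_J(I)^2+Cq_J(I)/N_*$. By Lemma 2.5 and $N_*\le C2^J$,
$$\mathbb E\tau^2\le CN_*^{-2}\big(2^{-3J}+2^{-2J}/N_*\big)\le CN_*^{-3}2^{-2J}.$$
Both assertions now follow from (10). $\square$

**Theorem 2.2.** *Let (C1) hold, $s>1$ and $\varepsilon\in(0,1)$. There are constants $t_\varepsilon,C_\varepsilon$, depending only on $\varepsilon,s,L,x$, such that for all large $n$ and all $P\in\mathcal P$:*

*(a) if $\Lambda_x=0$, then $\mathbb P(W_n>t_\varepsilon)\le\varepsilon$;*

*(b) if $\|\Lambda_x\|_r\ge C_\varepsilon\rho_n(r)$ for some $r\ge1$, then $\mathbb P(W_n\le t_\varepsilon)\le\varepsilon$.*

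*Proof.* (a) Here $\Gamma=(p_x-\hat p)Q_x$, and $\hat p$ is independent of groups 0 and 4. The partition $\mathcal I_{j,l}$ refines $\mathcal I_{j-1}$. By (11), Lemma 2.5 and (2),
$$\mathbb EV_{jl}\le Cn^{-2\alpha}2^{-j}\le C\eta_j^2,\qquad\mathbb EV_*\le Cn^{-2\alpha}2^{-2J}\le C\eta_*^2 .$$
Lemma 2.6 gives $\mathbb EW_n\le C$. Take $t_\varepsilon=C/\varepsilon$.

(b) Put $\bar V=\int\Gamma(I_t)^2d\mu(t)$. Given groups 0 and 1, $V_*$ has mean $\bar V$ and variance at most $CN_*^{-1}\sum_{I\in\mathcal I_J}q_J(I)^5$. By Lemma 2.5 and (10),
$$\mathbb E(V_*-\bar V)^2\le CN_*^{-1}2^{-4J}\le C\eta_*^4 .$$
By Markov's inequality, with probability at least $1-\varepsilon$,
$$n^\alpha|\hat p-p_x|+\frac{R_*+|V_*-\bar V|}{\eta_*^2}+\sum_{j,l}\frac{R_{jl}}{j^3\eta_j^2}\le\frac C\varepsilon.\tag{13}$$

From now on $C$ may depend on $\varepsilon$, but not on $r$. It suffices to show that (13) and $W_n\le t_\varepsilon$ together imply $\|\Lambda_x\|_r\le C\rho_n(r)$. By (2), $\rho_n(r)=n^{-\alpha}$ for $r\le12/7$. Since the classes increase with $r$, we may assume $r\ge12/7$.

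Lemma 2.6 gives $V\le2(|U|+R)$ in each case. Hence
$$V_{jl}\le Cj^3\eta_j^2,\qquad\bar V\le C\eta_*^2.\tag{14}$$
For $f\in\mathcal F_r$ write
$$\Lambda_xf=\big\{(\hat p-p_x)Q_xf+\Gamma f_{\mathcal I_0}\big\}+\sum_{j,l}\Gamma\big(f_{\mathcal I_{j,l}}-f_{\mathcal I_{j,l-1}}\big)+\Gamma(f-f_{\mathcal I_J}).\tag{15}$$
The first term is bounded by $2|\hat p-p_x|\le Cn^{-\alpha}$.

In the second term, a cell $(t',t'']$ that is cut at $t$ contributes $\Gamma((t',t])(f(t)-f(t''))$. For fixed $j,l$ there are at most $C2^j$ such increments of $f$, over disjoint intervals. Their Euclidean norm is therefore at most $C2^{j(1/2-1/r)_+}$. By (14) and the Cauchy–Schwarz inequality, the second term is bounded by
$$Cn^{-\alpha}\sum_{j=1}^Jj^{5/2}\,2^{j\{(1/2-1/r)_+-(3\alpha-1)/2\}}.\tag{16}$$
For $r\le2$ this is at most $Cn^{-\alpha}$, because $s>1$ means $3\alpha>1$. For $r>2$ the exponent in braces equals
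$$1-\frac1r-\frac{3\alpha}2=\frac{\alpha-\kappa/r}\beta-\frac\alpha2+\frac s{r(4s+3)}\le\frac{\alpha-\kappa/r}\beta-\frac\alpha4 .$$
Since $2^j\le n^\beta$, expression (16) is again at most $C\rho_n(r)$.

For the last term of (15), put $\sigma=\sum_{i\in B_4(h_*)}\omega_i(Q_{1x_i}-\hat pQ_{x_i})$. By Lemma 2.4, $|\sigma|\le C\mu$, and $|\sigma(I)-\Gamma(I)|\le C\eta_*$ for every interval $I$. With (14) this gives $\int\sigma(I_t)^2d\mu\le C\eta_*^2$. Both parts of Lemma 2.3 now apply:
$$|\Gamma(f-f_{\mathcal I_J})|\le2\|\Gamma-\sigma\|_r+|\sigma(f-f_{\mathcal I_J})|\le C\eta_*^{1/r}=Cn^{-\kappa/r}.\qquad\square$$

**Remark 2.3.** Theorem 2.2 needs independence only at $x$, whereas the null families of Theorem 2.1 have it at every $u$. So the rate (1) is the same for both null hypotheses. It is also unchanged if $p_u\equiv1/2$ is known.

## 3. Application to random censoring

Let $Z_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. At covariate value $u$, the lifetime and the censoring time are independent, with continuous distribution functions $F_u$ and $F_u^C$. The Koziol–Green model at $u$ states that $1-F^C_u$ is a power of $1-F_u$. This implies $\Lambda_u=0$.

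Every family in $\mathcal P^*$ arises from such a censoring scheme, by the classical construction of [16]. Put $G_u=G_{0u}+G_{1u}$ and
$$1-F_u(t)=\exp\Big(-\int_0^t\frac{dG_{1u}}{1-G_u}\Big),\qquad1-F^C_u(t)=\exp\Big(-\int_0^t\frac{dG_{0u}}{1-G_u}\Big).$$
The two integrals add up to $-\log(1-G_u(t))$ and eventually have equal increments. Hence both laws are proper, and they generate the subdistributions $G_{mu}$. If $\Lambda_u=0$, then $F_u=F_u^C$. Consequently (1) is also the minimax rate for testing the Koziol–Green model within $\mathcal P$.

The exponent $\kappa$ has a direct meaning here. Say that there are *at most $k$ crossings* at $x$ if the time axis can be divided into $k+1$ intervals on each of which $\Lambda_x$ has constant sign. If the hazard rates $\lambda_T,\lambda_C$ at $x$ exist, then $\Lambda_x$ has density
$$(1-G_x)\{(1-p_x)\lambda_T-p_x\lambda_C\}.$$
So we are counting how often the hazard ratio $\lambda_C/\lambda_T$ crosses the level $(1-p_x)/p_x$.

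Among censoring schemes in $\mathcal P$, consider testing the Koziol–Green model at $x$ against alternatives with at most $k\ge1$ crossings and $|\Lambda_x|(\mathfrak X)\ge\Delta$. Let $\mathcal R_n(k,\Delta)$ be the infimum over tests of the sum of the two maximal error probabilities.

**Theorem 3.1.** *Let (C1) hold and $s>1$. Fix $0<\Delta\le\theta/4$, with $\theta$ from (3). Then*
$$\mathcal R_n(k_n,\Delta)\to0\ \text{ if }\ k_n/n^\kappa\to0,\qquad\mathcal R_n(k_n,\Delta)\to1\ \text{ if }\ k_n/n^\kappa\to\infty .$$
*The same holds if the null hypothesis requires the Koziol–Green model at every covariate value.*

*Proof.* For an alternative, let $E$ be the union of the intervals on which $\Lambda_x\ge0$. Since $\Lambda_x(\mathfrak X)=0$, we have $\Lambda_x(E)\ge\Delta/2$. The function $k_n^{-1/3}1_E$ lies in $\mathcal F_3$, and $\rho_n(3)=n^{-\kappa/3}$ by (2). Therefore
$$\frac{\|\Lambda_x\|_3}{\rho_n(3)}\ge\frac\Delta2\Big(\frac{n^\kappa}{k_n}\Big)^{1/3}.$$
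The first assertion follows from Theorem 2.2, as $\varepsilon$ is arbitrary.

The alternatives of Lemma 2.2 have at most $8An^\kappa$ crossings and satisfy $|\Lambda_x|(\mathfrak X)\ge\theta/4$. Its null families obey the Koziol–Green model at every $u$. If $k_n/n^\kappa\to\infty$, then $\liminf_n\mathcal R_n(k_n,\Delta)\ge1-CA^{-2}$ for every $A$. $\square$

For $s=2$, a small fixed departure with $k$ crossings thus requires order $k^{33/26}$ observations in the worst case, and this order suffices. As $s\to\infty$, the exponent $1/\kappa$ tends to the value $4/5$ found in [6] without covariates.
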